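# On the local convergence of the unrestarted HS method for symmetric equations with indefinite Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conjugate gradient methods for a symmetric system $F(x)=0$ with indefinite Jacobian are usually applied to $\|F\|^2$, which squares the condition number. We show that the Hestenes-Stiefel (HS) method can be applied to $F$ itself, with stepsizes of either sign and without a merit function, regularization or restarts. For a nonsingular symmetric linear system and any initial point and direction, the smaller of two consecutive residuals tends to zero R-linearly unless a division by zero occurs. Our main result is for nonlinear systems in at least three variables with Lipschitz continuous Jacobian. Near a solution where the Jacobian is symmetric, nonsingular and indefinite, the whole sequence converges R-linearly for all but a fraction $O(\delta^\gamma)$, $\gamma>0$, of the pairs formed by a starting point within distance $\delta$ and an initial direction. Thus nondegenerate saddle points of every index attract the HS method in the sense of measure. We also give a breakdown-free derivative-free variant, which uses a lower bound on the singular values. From every sufficiently close starting point it satisfies a dimension-free bound of MINRES type.

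**Keywords.** HS method, symmetric nonlinear equations, indefinite Jacobian, saddle points, linear convergence.

**AMS subject classification.** 65H10, 65K05, 90C30.

## 1 Introduction

The convergence theory of nonlinear conjugate gradient methods, such as the Hestenes-Stiefel (HS) method [9], rests on the decrease of an objective function. Our aim is to show that the HS method can also converge when its steps go both uphill and downhill.

We study the system

$$F(x)=0, \tag{1.1}$$

where $F:R^n\to R^n$ is continuously differentiable and its Jacobian $J(x)$ is symmetric. Then $F$ is the gradient of a potential. In KKT systems and saddle problems $J$ is indefinite, so the solution does not minimize the potential.

Li and Fukushima [11] treated (1.1) through the merit function $\frac12\|F\|^2$ and a difference approximation of its gradient. Li and Wang [12] used this device in a Fletcher-Reeves type method. Zhou and Chen [20] combined it with the three-term HS direction of [19] and proved global and R-linear convergence. The Hessian of the merit function at a solution $x^*$ is $J(x^*)^2$. Accordingly, the contraction factor obtained in [20] is no better than $1-O(\kappa^{-2})$, where $\kappa$ is the condition number of $J(x^*)$.

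For linear systems the squaring is unnecessary [13, 15]. The reason is the mutual orthogonality of all residuals, which requires a constant matrix and the initial direction $-F(x_0)$. An unrestarted nonlinear method loses this property. Crowder and Wolfe [5] and Powell [16] examined the resulting situation on convex quadratics, and worst-case rates for strongly convex functions are given in [6]. In these works convergence itself follows from descent.

Indefinite nonlinear problems can be solved by inexact Newton methods [7], which start a new Krylov process at each outer iteration. Su, Zhang and Zhao [17] recently obtained global dimension-free rates under uniform nonsingularity by a specially designed merit descent. To our knowledge, it was not known whether the unrestarted HS recurrence converges at a saddle point, even for a linear system with a general initial direction.

We prove three results.

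1. For every nonsingular symmetric linear system and every initial direction, the smaller of two consecutive HS residuals tends to zero at an explicit linear rate, unless the method breaks down (Theorem 3.1).

2. Suppose $n\ge3$, $J$ is Lipschitz continuous near $x^*$, and $J(x^*)$ is nonsingular and not a multiple of the identity. Then the HS method, with no safeguard, converges R-linearly to $x^*$ for all but a fraction $O(\delta^\gamma)$ of the initial pairs $(x_0,d_0)$ with $\|x_0-x^*\|\le\delta$ (Theorem 4.1). This is the main result. In contrast, gradient descent with a small fixed stepsize almost never converges to a strict saddle point [10].

3. A variant which uses a lower bound on the singular values of $J(x^*)$ converges from every sufficiently close point. It needs two evaluations of $F$ per iteration, is never restarted, and has convergence factor at most $1-c/\kappa$ with an absolute constant $c>0$, if the bound is tight up to a constant (Theorem 5.1).

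Section 2 describes the algorithm. Section 3 treats linear equations and Section 4 nonlinear equations. Section 5 presents the breakdown-free variant.

## 2 Motivation and the algorithm

Write $F_k=F(x_k)$ and $y_k=F_{k+1}-F_k$. The method in [20] inserts an approximation of $J(x_k)F_k$ into the three-term HS formula of [19]. We insert $F_k$ instead:

$$d_{k+1}=-F_{k+1}+\frac{F_{k+1}^Ty_k}{d_k^Ty_k}\,d_k-\frac{F_{k+1}^Td_k}{d_k^Ty_k}\,y_k. \tag{2.1}$$

Along $d_k$ the potential may have a maximum rather than a minimum, so we only seek a stationary point. The *exact rule* takes $\alpha_k$ to be the real root of smallest modulus of

$$d_k^TF(x_k+\alpha d_k)=0. \tag{2.2}$$

With this rule the last term in (2.1) vanishes, and (2.1) is the classical HS direction. The *secant rule* is

$$\alpha_k=-\frac{t_kF_k^Td_k}{d_k^T\big(F(x_k+t_kd_k)-F_k\big)},\qquad t_k=\frac{\|F_k\|}{\|d_k\|}. \tag{2.3}$$

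It gives a derivative-free method with two evaluations of $F$ per iteration.

**Algorithm 2.1**

Step 1. Select $x_0\in R^n$, any $d_0\ne0$, and one of the rules (2.2), (2.3). Put $k:=0$.

Step 2. If $F_k=0$, stop. Otherwise find $\alpha_k$ by the selected rule and put $x_{k+1}=x_k+\alpha_kd_k$.

Step 3. Form $d_{k+1}$ by (2.1), increase $k$ by one and return to Step 2.

We say that the algorithm *breaks down* if one of these formulas is undefined. The iterates do not depend on the length of $d_0$.

**Remark 2.1** Restarting can destroy convergence. Let $F(x)=Ax$, where $A$ is symmetric and orthogonal, and take $d_k=-F_k$ at every step. With $s_k=F_k^TAF_k/\|F_k\|^2$, one finds $s_{k+1}=-s_k$ and $\|F_{k+1}\|^2=(s_k^{-2}-1)\|F_k\|^2$. Hence the iterates diverge whenever $0<|s_0|<1/\sqrt2$.

The following assumption is used throughout.

**Assumption 2.1**

(i) $F(x^*)=0$, and $A=J(x^*)$ is symmetric and nonsingular. We put $L=\|A\|$ and $\kappa=L/\mu$, where $\mu>0$ is a lower bound for the singular values of $A$.

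(ii) There is $H>0$ such that $\|J(x)-A\|\le H\|x-x^*\|$ whenever $\|x-x^*\|\le L/H$.

Condition (ii) holds for large $H$ if $J$ is Lipschitz continuous near $x^*$. In all proofs we take $x^*=0$.

## 3 Global convergence for linear equations

In this section $F(x)=Ax$. We first write the iteration as a volume-preserving map. Then we use a conserved quantity of this map to force the residual down.

For $m=(g,v)\in R^{2n}$, define $\Phi(m)=(g^+,v^+)$ by

$$v^+=v-\frac{g}{\|g\|^2},\qquad g^+=g+\frac{Av^+}{\sigma^+},\qquad \sigma^+=(v^+)^TAv^+, \tag{3.1}$$

provided that $g\neq0$ and $\sigma^+\ne0$. Let $\sigma=v^TAv$ and

$$h_1(m)=g^Tv,\qquad h_2(m)=\sigma\|g\|^2-g^TAv,\qquad \mathcal M=\{m\mid h_1(m)=h_2(m)=0\}.$$

**Lemma 3.1.** *The map $\Phi$ is injective and preserves Lebesgue measure, $h_1$ and $h_2$. On $\mathcal M$ we have*

$$g^Tg^+=0,\qquad \|v^+\|^2=\|v\|^2+\|g\|^{-2}. \tag{3.2}$$

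Proof. The map is the composition of the two shears $(g,v)\mapsto(g,v^+)\mapsto(g^+,v^+)$. So it is injective and has Jacobian determinant one. Substitution in (3.1) gives

$$h_1(m)=g^Tv^++1=h_1(\Phi m),\qquad h_2(m)=\sigma^+\|g\|^2+g^TAv^+=h_2(\Phi m).$$

The middle expression for $h_2$ equals $\sigma^+g^Tg^+$, which gives the first identity in (3.2). The second follows from $g^Tv=0$. □

Define

$$r=Av-\sigma g,\qquad b(m)=\|g\|\|r\|,\qquad I(m)=b(m)^2-r^TAg,\qquad E(m)=2\|v\|^2+\|g\|^{-2}.$$

Clearly

$$|I-b^2|\le Lb. \tag{3.3}$$

On $\mathcal M$, the vector $r$ is the projection of $Av$ onto $g^\perp$. Thus $b$ is the area of the parallelogram spanned by $g$ and $Av$, and $b\le L\|g\|\|v\|$.

**Lemma 3.2.** *Let $m\in\mathcal M$ and let $\Phi m$ be defined. Then*

$$I(\Phi m)=I(m),\qquad b(\Phi m)\le L\|g\|\|v^+\|. \tag{3.4}$$

*If $g^+\ne0$, which is the case when $I(m)\neq0$, then*

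$$E(\Phi m)-E(m)=\frac1{\|g\|^{2}}+\frac1{\|g^+\|^{2}}\ge\frac{\mu^2}{2b(\Phi m)^2}E(m). \tag{3.5}$$

Proof. By (3.2), $\tilde r=\sigma^+g^+=Av^++\sigma^+g$ is the projection of $Av^+$ onto $g^\perp$. Since $A(v-v^+)=Ag/\|g\|^2$, we get

$$\|g\|^2(r+\tilde r)^T(r-\tilde r)=(r+\tilde r)^TAg.$$

Therefore

$$I(m)=\|g\|^2\|\tilde r\|^2+\tilde r^TAg=(\sigma^+)^2\|g\|^2\|g^+\|^2+\sigma^+(g^+)^TAg.$$

This vanishes if $g^+=0$. At $\Phi m$ the vector $r$ becomes $Av^+-\sigma^+g^+=-\sigma^+g$. By the symmetry of $A$, the last expression is therefore $I(\Phi m)$. Also $b(\Phi m)=|\sigma^+|\|g\|\|g^+\|=\|g\|\|\tilde r\|$, and (3.4) follows.

The equality in (3.5) is a consequence of (3.2). From $Av^+=\sigma^+(g^+-g)$ and $g^Tg^+=0$, we obtain

$$\mu^2\|v^+\|^2\le\|Av^+\|^2=b(\Phi m)^2\big(\|g\|^{-2}+\|g^+\|^{-2}\big).$$

It remains to note that $E(m)\le2\|v^+\|^2$. □

The second identity in (3.2) is classical [9]. The conservation of $I$ is related to the formulas for the propagation of lost orthogonality in [9, 14] and to the analysis of the convex case in [16]. What matters here is that no sign condition on $A$ is used.

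We now connect $\Phi$ with the algorithm. For $z=(x,d)$, define $\Pi(z)=(g,v)$ by

$$g=Ax-\frac{d^TAx}{d^TAd}Ad,\qquad v=\frac{g^TAd}{\|g\|^2\,d^TAd}\,d, \tag{3.6}$$

whenever the denominators are nonzero. Let $\Sigma(g,v)=(A^{-1}g,\|g\|^2v^+)$.

**Lemma 3.3.** *We have $\Pi z\in\mathcal M$. For $F(x)=Ax$, an iteration of Algorithm 2.1 which neither breaks down nor reaches the solution maps $z$ to $\Sigma\Pi z$. Moreover, $\Pi\Sigma m=\Phi m$ whenever $m\in\mathcal M$, $\Phi m$ is defined and $g^+\ne0$.*

Proof. The first claim follows by substitution. Both stepsize rules give $\alpha=-d^TAx/d^TAd$. So the new residual is $g$, and (2.1) equals $-g+\|g\|^2v=\|g\|^2v^+$.

Since $g^Tv^+=-1$, the first component of $\Pi\Sigma m$ is $g^+$. The second is $v^+$ because $h_2(\Phi m)=0$. □

**Theorem 3.1.** *Let $F(x)=A(x-x^*)$ with $A$ symmetric and nonsingular, and let $x_0$ and $d_0\neq0$ be arbitrary. For every $k\ge1$ such that Algorithm 2.1 generates $x_{k+1}$, we have*

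$$\min\{\|F_k\|,\|F_{k+1}\|\}\le4\kappa\Big(1+\frac1{8\kappa^2\chi^2}\Big)^{-(k-1)/2}\|F_1\|,\qquad \chi=\frac{\|d_1\|}{\|F_1\|}.$$

Proof. We may assume $F_{k+1}\ne0$. Since $F_1^Td_1=-\|F_1\|^2$, we have $\chi\ge1$. Put $m_j=\Pi(x_j,d_j)$. By Lemma 3.3,

$$m_j=\Phi m_{j-1}=(F_{j+1},\,d_j/\|F_j\|^2),\qquad 1\le j\le k.$$

From (3.4), $b(m_1)\le L\chi$. Then (3.3) and the conservation of $I$ give

$$b(m_j)\big(b(m_j)-L\big)\le I(m_0)\le2L^2\chi^2, \tag{3.7}$$

so that $b(m_j)\le2L\chi$. Put $\omega=1/(8\kappa^2\chi^2)$. By (3.2), $E(m_0)\ge\chi^2/\|F_1\|^2$. Hence (3.5) yields

$$\|F_k\|^{-2}+\|F_{k+1}\|^{-2}\ge\omega E(m_{k-1})\ge\frac{(1+\omega)^{k-1}}{8\kappa^2\|F_1\|^2},$$

which implies the assertion. □

## 4 Local and linear convergence properties

Theorem 3.1 does not pass to nonlinear equations by continuity. If $d_k^TAd_k$ is close to zero, then $x_{k+1}$ lies far outside the region where $F$ is nearly linear, and this may happen at any iteration. We will show that it is rare. The proof uses an invariant measure of $\Phi$, which the nonlinear iteration distorts by a bounded factor only.

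In this section, $n\ge3$ and $A$ is not a multiple of the identity. We write $\rho(v)=v^TAv/\|v\|^2$. The letter $C$ denotes constants depending only on $A$, $\mu$ and $H$.

Let $M=\{m\in\mathcal M\mid g\ne0,\ \sigma\ne0\}$. The gradients of $h_1$ and $h_2$ with respect to $g$ are $v\neq0$ and $2\sigma g-Av$. On $M$ they are independent, since their inner products with $g$ are $0$ and $\sigma\|g\|^2$. Thus $M$ is a manifold of dimension $2n-2$.

Let $\nu$ be the measure on $M$ obtained by dividing the volume form $dg\,dv$ by $dh_1\,dh_2$. By Lemma 3.1, $\Phi$ preserves $\nu$ on $M\cap\Phi^{-1}(M)$.

**Lemma 4.1.** *For $0<\tau\le\mu/2$ and $B,\ell,\delta>0$,*

$$\nu\big\{m\in M\ \big|\ b(m)\le B,\ |\rho(v)|\le\tau,\ |\log(\delta\|v\|)|\le\ell\big\}\le CB^{n-2}\tau\ell.$$

Proof. Fix $v$ with $0<|\rho(v)|\le\tau$, and let $a$ be the projection of $Av$ onto $v^\perp$. Then $\|a\|\ge\mu\|v\|/2$.

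The equations $h_1=h_2=0$ say that $g$ lies on the sphere in $v^\perp$ with center $a/(2\sigma)$ which passes through the origin. On this sphere $\|2\sigma g-a\|=\|a\|$. Hence

$$d\nu=\frac{dS\,dv}{\|v\|\|a\|},$$

where $dS$ is the $(n-2)$-dimensional area on the sphere.

The component $g_\perp$ of $g$ orthogonal to $a$ is orthogonal to $Av$, so $b\ge\mu\|v\|\|g_\perp\|$. The part of such a sphere within distance $t$ of an axis through its center has area at most $Ct^{n-2}$, whatever its radius. Taking $t=B/(\mu\|v\|)$, we bound the required measure by $CB^{n-2}\int\|v\|^{-n}dv$ over the admissible $v$.

The radial integral is $2\ell$. The angular integral is at most $C\tau$, because on the unit sphere the gradient of $\rho$ is $2a$, which has norm at least $\mu$ where $|\rho|\le\mu/2$. □

From now on, norms and distances of points $m$ are measured in the coordinates $(g,w)$, where $w=v/\|v\|^2$. In these coordinates $\Phi$, $\Pi$ and $\Sigma$ are positively homogeneous of degree one, and we give them the value $0$ at the origin. The functions $I$ and $E$ are homogeneous of degrees $0$ and $-2$. The density of $\nu$ with respect to $(2n-2)$-dimensional Hausdorff measure is $\|w\|^{-2n}/\|\nabla h_1\wedge\nabla h_2\|$. It is smooth and positive near $M$, and homogeneous of degree $2-2n$.

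The map

$$\Theta(z)=(\Pi z,\xi),\qquad \xi=\Big(\frac{d^TAx}{\|d\|},\frac{d^Tw}{\|w\|}\Big),$$

is a diffeomorphism of $\Pi^{-1}(M)$ onto $M\times R\times(R\setminus\{0\})$, homogeneous of degree one. Its inverse is given by

$$d=\xi_2\frac{w}{\|w\|},\qquad x=A^{-1}g+\frac{\xi_1\|d\|}{d^TAd}\,d.$$

Let $U$ be the set of $z\in\Pi^{-1}(M)$ such that $d^TAx\ne0$, and $I\neq0$ and $\sigma^+\ne0$ at $\Pi z$.

**Lemma 4.2.** *The complement of $U$ is contained in the zero set of a nonzero polynomial. In particular, $\sigma^+\ne0$ holds $\nu$-almost everywhere on $M$.*

Proof. The set $U$ is defined by the nonvanishing of finitely many rational functions, so it suffices to find one point in it.

Take orthonormal eigenvectors $e_1,e_2,e_3$ of $A$ with eigenvalues $\lambda_1\ne\lambda_2$ and $\lambda_3$. Choose an orthonormal basis $d,e$ of $\mathrm{span}\{e_1,e_2\}$ such that $e^TAd\ne0$ and $s=d^TAd\notin\{0,\lambda_1\lambda_2/\lambda_3\}$. Put $g=e\cos\phi+e_3\sin\phi$ and $x=A^{-1}g+d$.

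Then $d^TAx=s$ and $\Pi(x,d)=(g,\beta d)$, where $\beta=(e^TAd)\cos\phi/s$. Using $s\,e^TAe-(e^TAd)^2=\lambda_1\lambda_2$, we compute

$$I=\beta^2\sin^2\phi\,(s\lambda_3-\lambda_1\lambda_2).$$

As $\phi\to\pi/2$, we have $\sigma^+\to\lambda_3\ne0$. Thus $(x,d)\in U$ for $\phi\neq\pi/2$ close to $\pi/2$. The last claim follows because $\Theta$ is a diffeomorphism. □

For $T\ge2$, define the cone

$$D(T)=\{m\in M\mid T^{-1}\le|I(m)|\le T,\ \ |\rho(v)|\ge T^{-1},\ \ |\rho(v^+)|\ge T^{-1}\}.$$

Let $K(T)$ be the cone of all $z=(x,d)$ such that $\Pi z=(g,v)\in D(T)$ and the three ratios

$$\frac{\|x\|}{\|d\|},\qquad\frac{|d^TAx|}{\|x\|\|d\|},\qquad\frac{\|g\|}{\|x\|} \tag{4.1}$$

lie in $[T^{-1},T]$. On $M$ we have $b/L\le\|g\|\|v\|\le L/|\rho(v)|$. Together with (3.3), this shows that both cones meet the unit sphere in compact sets. Moreover $\Phi(D(T))\subset M$ and $K(T)\subset U$, and every compact subset of $U$ lies in some $K(T)$.

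We use two standard facts [1, Sections 2.2 and 2.6]. A supremum over a semialgebraic family is a semialgebraic function of the parameter, and a semialgebraic function of one variable grows at most polynomially.

The cones above and all the maps built from $A$ are semialgebraic. Suppose that such a map is smooth near the compact sections of these cones, or of their images. Then its derivatives up to order two are bounded by $T^{O(1)}$ within distance $T^{-O(1)}$ of these sections. If it is homogeneous of degree one, it is $T^{O(1)}$-Lipschitz on the whole cone. Here and below, exponents $O(1)$ depend only on $A$.

**Lemma 4.3.** *There is $P_0$, depending only on $A$, with the following property. Let $T\ge2$, and let $N:R^n\to R^n$ be $\varepsilon$-Lipschitz with $N(0)=0$ and $\varepsilon\le T^{-P_0}$. Let $S$ denote one iteration of Algorithm 2.1 for the map $Ax+N(x)$, and put $S(0)=0$. Then $S$ and $\Pi S$ are defined on $K(T)$, with $\Pi S(K(T))\subset M$, and*

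$$S-\Sigma\Pi\quad\text{and}\quad\Pi S-\Phi\Pi$$

*are $T^{P_0}\varepsilon$-Lipschitz on $K(T)\cup\{0\}$. The step and the trial step have norm at most $T^{P_0}\|z\|$.*

Proof. Let $\Psi(z)$ be a list of vectors computed during the iteration, and let $\Psi_0(z)$ be the same list for $N=0$. Call $\Psi$ *tame* if $\Psi-\Psi_0$ is $T^{O(1)}\varepsilon$-Lipschitz on $K(T)\cup\{0\}$ for $\varepsilon\le T^{-O(1)}$. An evaluation of $F$ preserves tameness, since

$$F\circ\Psi-A\Psi_0=A(\Psi-\Psi_0)+N\circ\Psi.$$

Next, let $f$ be semialgebraic, homogeneous of degree one, and smooth near $\Psi_0(U)$. We claim that $f\circ\Psi$ is tame if $\Psi$ is. Take $z,z'$ with $\|z'\|\le\|z\|$. Write $a=\Psi_0(z)$ and $e=\Psi(z)-a$, and define $a',e'$ similarly. We have

$$\|f(a+e)-f(a)\|\le T^{O(1)}\varepsilon\|z\|,$$

and likewise at $z'$. This suffices if $\|z-z'\|\ge T^{-P'}\|z\|$, where $P'$ is a fixed large exponent. Otherwise $a$, $a'$, $a+e$, $a+e'$ and $a'+e'$ lie in a ball on which $\|Df\|\le T^{O(1)}$ and $\|D^2f\|\le T^{O(1)}/\|z\|$. Then

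$$\|f(a+e)-f(a)-f(a'+e')+f(a')\|\le T^{O(1)}\Big(\|e-e'\|+\frac{\|e'\|\|a-a'\|}{\|z\|}\Big)\le T^{O(1)}\varepsilon\|z-z'\|,$$

which proves the claim.

The secant step $\alpha d$ is built from these two kinds of operations. They are smooth at the unperturbed values, because $Ax$, $d$ and $d^TAd$ do not vanish on $U$. So the secant step is tame.

For the exact rule, the step $s=\alpha d$ solves

$$s=s_0-G(d)N(x+s),\qquad G(d)=\frac{dd^T}{d^TAd},\qquad s_0=-G(d)Ax.$$

As $\|G(d)\|\le T$, this is a contraction. It has a unique solution, and $\|s\|\le T^{O(1)}\|z\|$. For two points with $\|z'\|\le\|z\|$,

$$\|(s-s_0)-(s'-s_0')\|\le T\varepsilon\big(\|x-x'\|+\|s-s'\|\big)+\varepsilon\|G(d)-G(d')\|\,\|x'+s'\|.$$

Since $\|G(d)-G(d')\|\le T^{O(1)}\|z-z'\|/\|z\|$ and $s_0$ is $T^{O(1)}$-Lipschitz, the exact step is tame too.

Formula (2.1) is smooth at the unperturbed values, where $d^Ty=-d^TAx\ne0$. Finally, $\Pi$ is smooth near $\Sigma\Pi z$, because $\Phi\Pi z\in M$. Hence $S$ and $\Pi S$ are tame. Their unperturbed versions are $\Sigma\Pi$ and $\Phi\Pi$ by Lemma 3.3. □

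We can now state the main result.

**Theorem 4.1.** *Let Assumption 2.1 hold. Suppose that $n\ge3$ and that $A$ is not a multiple of the identity, as is the case when $A$ is indefinite. Then there are $\gamma,C>0$ such that the following holds for all sufficiently small $\delta$.*

*Choose $x_0$ uniformly in the ball $\|x-x^*\|\le\delta$ and, independently, $d_0$ uniformly on the unit sphere. With probability at least $1-C\delta^\gamma$, Algorithm 2.1 with either stepsize rule never breaks down, satisfies $\|x_k-x^*\|\le\sqrt\delta$ for all $k$, and*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\Big(1+\frac1{18\kappa^2\chi^2}\Big)^{-1/2}<1,\qquad\chi=\frac{\|d_1\|}{\|F_1\|}. \tag{4.2}$$

Proof. We write $z_k=(x_k,d_k)$ and $m_k=\Pi z_k$. Since the length of $d_0$ is irrelevant, we may take $d_0$ uniformly distributed in the ball of radius $\delta$.

*(i) Choice of parameters.* Fix $P\ge1$, depending only on $A$, such that for all $T\ge2$:

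(a) $\Sigma$ and $\Phi$ on $D(T)$, $\Phi^{-1}$ on $\Phi(D(T))$, and $\Theta^{-1}$ on $\Theta(K(T))$ are $T^P$-Lipschitz;

(b) if $m\in D(T)$ and $\|z-\Sigma m\|\le T^{-P}\|m\|$, then the ratios (4.1) of $z$ lie in $[T^{-P},T^P]$;

(c) under $\Theta$, we have $dz\le T^P\|z\|^{2n-2}\,d\nu\,d\xi$ on $K(T)$.

Property (b) can be achieved because the ratios (4.1) are positive and finite at $\Sigma m$. Let $p=P+n+4$. Let $Q$ be a large exponent depending only on $A$, to be fixed in (ii) and (iii). Put

$$\Lambda=\delta^{-1/(5pQ)},\qquad T_k=\big(\Lambda(k+1)\big)^p,\qquad \delta_k=\delta\Big(1+\frac{\mu^2}{6\Lambda}\Big)^{-k/2}.$$

Then $\sup_k\delta_kT_k^Q\le C\delta\Lambda^{2pQ}$. So for small $\delta$,

$$\delta_k\le\sqrt\delta\,T_k^{-Q}\quad\text{for all }k,\qquad\sum_{k=0}^\infty T_k^{-2}\le\frac1{2\Lambda}. \tag{4.3}$$

Let $\Omega_0$ be the set of initial pairs with $z_0\in K(\Lambda)$ and $\|z_0\|\ge\delta/\Lambda$. Let $\Omega_{k+1}$ be the set of $z_0\in\Omega_k$ for which $m_{k+1}$ is defined and belongs to $D(T_{k+1})$.

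*(ii) Decay on $\Omega_k$.* We show by induction that, for $z_0\in\Omega_k$, we have $z_k\in K(T_k^P)$ and

$$|I(m_k)-I(m_0)|\le\sum_{j<k}T_j^{-2},\qquad E(m_k)\ge E(m_0)\Big(1+\frac{\mu^2}{6\Lambda}\Big)^k\prod_{j<k}(1-T_j^{-2}). \tag{4.4}$$

This is clear for $k=0$. Suppose that it holds for $k$. By homogeneity, $\|z_k\|\le T_k^{O(1)}E(m_k)^{-1/2}$ and $E(m_0)^{-1/2}\le\Lambda^{O(1)}\delta$. Hence

$$\|z_k\|\le T_k^{O(1)}\delta_k. \tag{4.5}$$

Let $N$ be the map $F(x)-Ax$ composed with the projection onto a ball of radius $T_k^{O(1)}\delta_k$ about the origin. We use the same ball for all $z_0\in\Omega_k$. By Assumption 2.1 and (4.3), $N$ is $T_k^{O(1)-Q}$-Lipschitz for small $\delta$. So Lemma 4.3 applies with $T=T_k^P$.

We take the ball large enough to contain all points whose distance from $x_k$ is at most the step bound of that lemma. Then the iteration for $Ax+N(x)$ is the iteration for $F$. For the exact rule, this uses the uniqueness of the root found in the lemma. Consequently $z_{k+1}$ and $m_{k+1}\in M$ are defined, and

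$$z_k\mapsto z_{k+1}-\Sigma m_k\quad\text{and}\quad z_k\mapsto m_{k+1}-\Phi m_k\quad\text{are }T_k^{O(1)-Q}\text{-Lipschitz} \tag{4.6}$$

on $\{z_k\mid z_0\in\Omega_k\}\cup\{0\}$.

In particular, both differences have norm at most $T_k^{O(1)-Q}\|m_k\|$. If $Q$ is large, then (b) applies to $z_{k+1}$, and

$$|I(m_{k+1})-I(\Phi m_k)|\le T_k^{-2},\qquad E(m_{k+1})\ge(1-T_k^{-2})E(\Phi m_k). \tag{4.7}$$

Likewise, the densities of $\nu$ at $m_{k+1}$ and $\Phi m_k$ differ by a factor of at most $1+T_k^{-2}$.

By (3.4), (4.3), (4.4) and (4.7), at both $\Phi m_k$ and $m_{k+1}$ we have

$$\frac1{2\Lambda}\le|I|\le2\Lambda,\qquad\text{and hence, by (3.3),}\qquad\frac1{C\Lambda}\le b\le\sqrt{3\Lambda}. \tag{4.8}$$

Now (3.5) and (4.7) give (4.4) for $k+1$. If $z_0\in\Omega_{k+1}$, then (b) gives $z_{k+1}\in K(T_{k+1}^P)$. This completes the induction. Note that (4.8) holds for every $z_0\in\Omega_k$.

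*(iii) Bounded distortion.* Fix $\xi$, and let $\Omega_k^\xi$ be the set of $z_0\in\Omega_k$ with $\Theta(z_0)=(m_0,\xi)$. We claim that any two orbits starting in $\Omega_k^\xi$ satisfy

$$\|z_k-z_k'\|\le4T_k^{2P}\|m_k-m_k'\|. \tag{4.9}$$

For $k=0$ this follows from (a). If it holds for $k$, then (4.6) and (a) give, for large $Q$,

$$\|m_{k+1}-m_{k+1}'\|\ge(1-T_k^{-2})\|\Phi m_k-\Phi m_k'\|\ge\tfrac12T_k^{-P}\|m_k-m_k'\| \tag{4.10}$$

and

$$\|z_{k+1}-z_{k+1}'\|\le2T_k^P\|m_k-m_k'\|.$$

These inequalities imply (4.9) for $k+1$. The requirements on $Q$ do not depend on $k$ or $\delta$, and we now fix $Q$.

By (4.10), the correspondence $m_{k+1}\mapsto\Phi m_k$ is a well-defined map with Lipschitz constant $(1-T_k^{-2})^{-1}$. It therefore increases $\nu$ by a factor of at most

$$(1+T_k^{-2})(1-T_k^{-2})^{2-2n}.$$

The product of these factors is bounded, and $\Phi$ preserves $\nu$. So, regarding $m_j$ as a function of $z_0$,

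$$\nu\big(m_0(X)\big)\le C\,\nu\big(m_{k+1}(X)\big)\qquad\text{for }X=\Omega_k^\xi\setminus\Omega_{k+1}^\xi. \tag{4.11}$$

These sets are measurable, since the sets $\Omega_k$ are compact and the maps are continuous on them.

*(iv) The excluded set is small.* Let $z_0\in X$ and write $m_{k+1}=(g,v)$. By (4.8), either $|\rho(v)|<1/T_{k+1}$ or $|\rho(v^+)|<1/T_{k+1}$.

Initially $\delta\|v\|$ lies between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$, and iteration $j$ changes $\|v\|$ by a factor between $T_j^{-O(1)}$ and $T_j^{O(1)}$. Moreover,

$$\|v\|\le\|v^+\|\le(1+L/b)\|v\|\le C\Lambda\|v\|.$$

So both $|\log(\delta\|v\|)|$ and $|\log(\delta\|v^+\|)|$ are at most $C(k+1)\log T_{k+1}$.

In the first case we apply Lemma 4.1 to $m_{k+1}$. In the second case we discard the null set $\sigma^+=0$ and apply it to $\Phi m_{k+1}$, using the invariance of $\nu$ and $I$. With (4.11), this gives

$$\sum_{k=0}^\infty\nu\big(m_0(\Omega_k^\xi\setminus\Omega_{k+1}^\xi)\big)\le C\Lambda^{n/2}\sum_{k=0}^\infty\frac{(k+1)\log T_{k+1}}{T_{k+1}}\le C\Lambda^{n/2+1-p}.$$

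Integrate over $\|\xi\|\le C\delta$ and use (c). We find that $\Omega_0\setminus\bigcap_k\Omega_k$ has volume at most $C\delta^{2n}/\Lambda$, and hence probability at most $C/\Lambda$.

It remains to estimate the complement of $\Omega_0$. Let $h$ be the polynomial of Lemma 4.2. For $0<t\le1/2$, the set $\{\|z\|\le2,\ |h(z)|\ge t\}$ is a compact subset of $U$. Hence it lies in $K(T)\cap\{\|z\|\ge1/T\}$ with $T=t^{-O(1)}$. In a fixed ball, the set $\{|h|<t\}$ has volume at most $Ct^{1/\deg h}$, as holds for every nonzero polynomial [2]. Applying this to $z_0/\delta$, we see that $z_0\notin\Omega_0$ has probability at most $C$ times a negative power of $\Lambda$.

Thus $\bigcap_k\Omega_k$ has probability at least $1-C\delta^\gamma$ for some $\gamma>0$.

*(v) The rate.* Let $z_0\in\bigcap_k\Omega_k$. Then there is no breakdown, and (4.3) and (4.5) give $\|x_k\|\le\sqrt\delta$.

Let $\chi_0$ be the value of $\chi$ for the linear map $Ax$ and the same $z_0$. By (4.6), with $Q$ large and $\delta$ small, $\chi_0\le\frac32\chi$. Also $\chi\ge1$, since (2.1) gives $F_1^Td_1=-\|F_1\|^2$. By (3.7) and (4.4),

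$$I(m_k)\le2L^2\chi_0^2+\frac1{2\Lambda}\le6L^2\chi^2.$$

So $b(\Phi m_k)\le3L\chi$ by (3.3). Then (3.5) and (4.7) give

$$E(m_k)\ge\tfrac12E(m_0)\Big(1+\frac1{18\kappa^2\chi^2}\Big)^k.$$

Since $\|x_k\|\le T_k^{O(1)}E(m_k)^{-1/2}$ and $T_k$ is a power of $k+1$ times a constant, (4.2) follows. □

**Corollary 4.1.** *Let the assumptions of Theorem 4.1 hold.*

*(i) If $F(x)=A(x-x^*)$, then the whole sequence $\{x_k\}$ converges R-linearly to $x^*$ for almost every $(x_0,d_0)\in R^{2n}$.*

*(ii) If $d_0$ is instead chosen uniformly among the unit vectors within angle $\delta^{\gamma/n}$ of $-F_0$, then the conclusions of Theorem 4.1 hold with probability at least $1-C\delta^{\gamma/n}$.*

Proof. In the linear case the probability that R-linear convergence fails does not depend on $\delta$, so it is zero. In (ii), the admissible directions form a fraction at least $\delta^{\gamma(n-1)/n}/C$ of the sphere. □

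**Remark 4.1** For indefinite $A$ an exceptional set of positive measure is unavoidable in Theorem 4.1. Already for linear $F$, the point $x_1$ tends to infinity as $d_0^TAd_0\to0$ with $d_0^TF_0$ bounded away from zero. The constants $\gamma$ and $C$ depend on $A$ and hence on $n$. The theorem makes no assertion about the exact choice $d_0=-F_0$, which is a null set. The next section deals with these points by modifying the method.

## 5 Extension to a breakdown-free method

We now use the three-term (Lanczos) form of the conjugate gradient method; see [4] for its use on definite nonlinear problems. An iterate is stored as a pair $(u,z)\in R\times R^n$ representing the point $z/u$, so that $u=0$ causes no difficulty. Distant points are handled by a difference quotient like those in [11, 20]. Apart from the symbols in Assumption 2.1, the notation of this section is independent of the preceding ones, and $n\ge1$ is arbitrary.

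Let $\bar x_k$ be the best iterate so far, $\Delta_k=4\|F(\bar x_k)\|/\mu$, and $e=z-u\bar x_k$. Define $\hat F_k(0,0)=0$ and, otherwise,

$$\hat F_k(u,z)=\begin{cases}uF(z/u),&\text{if }\|e\|\le\Delta_k|u|,\\[1mm] uF(\bar x_k)+\dfrac{\|e\|}{\Delta_k}\Big(F\Big(\bar x_k+\dfrac{\Delta_ke}{\|e\|}\Big)-F(\bar x_k)\Big),&\text{if }\|e\|>\Delta_k|u|.\end{cases} \tag{5.1}$$

**Algorithm 5.1**

Step 1. Given $x_0$ with $F_0\ne0$, put $\bar x_0=x_0$ and $(u_0,z_0,q_0)=(1,x_0,F_0)/\|F_0\|$. Set $b_{-1},u_{-1},z_{-1},q_{-1}$ to zero and put $k:=0$.

Step 2. Compute

$$a_k=q_k^T\big(\hat F_k(0,q_k)-b_{k-1}q_{k-1}\big),$$

$$(\tilde u,\tilde z)=(0,q_k)-a_k(u_k,z_k)-b_{k-1}(u_{k-1},z_{k-1}),\qquad p_k=\hat F_k(\tilde u,\tilde z),\qquad b_k=\|p_k\|.$$

Step 3. If $b_k=0$, stop and return $\tilde z/\tilde u$. Otherwise put $(u_{k+1},z_{k+1},q_{k+1})=(\tilde u,\tilde z,p_k)/b_k$.

Step 4. If $p_k$ came from the first case of (5.1) and $\|F(\tilde z/\tilde u)\|<\|F(\bar x_k)\|$, put $\bar x_{k+1}=\tilde z/\tilde u$. Otherwise put $\bar x_{k+1}=\bar x_k$. Increase $k$ by one and return to Step 2.

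Each iteration uses two evaluations of $F$ and $O(n)$ storage. For linear $F$, the points $z_k/u_k$ are the HS iterates with $d_0=-F_0$, as long as those exist.

For a real $\zeta$ which is not an eigenvalue of $A$, let $B=(\zeta-A)^{-1}$. For vectors $q,p$ and scalars $\pi,\omega$, define

$$U=q^TBq,\qquad W=1+2p^TBq,\qquad Z=p^TBp,\qquad s=2U\omega-W\pi,\qquad t=W\omega-2Z\pi,$$

$$X=B(\omega q-\pi p),\qquad Y=B(tq-sp),\qquad R(q,p)=W^2-4UZ,\qquad G(q,p,\pi,\omega)=X^TY.$$

Invariants of the form $R$ are familiar from the theory of finite-gap Jacobi matrices [18]. The form $G$ will serve as a Lyapunov function.

**Lemma 5.1.** *(i) Suppose that $\|q\|=1$, $p+p'=(A-a)q$, $q^Tp=q^Tp'$ and $\omega+\omega'=(\zeta-a)\pi$. Then*

$$R(q,p)=R(q,p'),\qquad G(q,p,\pi,\omega)+G(q,p',\pi,\omega')=\tfrac12\big(R(q,p)\pi^2+s^2\big).$$

*(ii) For $b>0$, we have $R(\tilde q,bq)=R(q,b\tilde q)$ and $G(\tilde q,bq,\tilde\pi,b\pi)=-G(q,b\tilde q,\pi,b\tilde\pi)$.*

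Proof. (i) Primes denote the quantities formed with $p'$ and $\omega'$. We have $q=(\zeta-a)Bq-B(p+p')$. Taking inner products with $q$ and with $p-p'$ gives

$$W+W'=2(\zeta-a)U,\qquad 2(Z-Z')=(\zeta-a)(W-W').$$

These imply $R=R'$, $s'=-s$ and $t-t'=(\zeta-a)s$. Hence $X+X'=\pi q$ and $Y-Y'=sq$. Furthermore,

$$q^T(X-X')=2q^TX-\pi=s,\qquad q^T(Y+Y')=2Ut-Ws=R\pi.$$

Insert these into $2(G+G')=(X+X')^T(Y+Y')+(X-X')^T(Y-Y')$.

(ii) The exchange replaces $(U,W,Z,s,t,X,Y)$ by $(Z/b^2,\,W,\,b^2U,\,-t/b,\,-bs,\,-X,\,Y)$. □

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let Assumption 2.1 hold, let $0<\eta<\mu$, and let $\mathcal S_\eta$ be the set of real numbers within distance $\eta$ of the spectrum of $A$. Suppose that*

$$H\|x_0-x^*\|\le cL(\eta/L)^9.$$

*Then Algorithm 5.1 stops only by returning $x^*$, and every $\bar x_k$ that it generates satisfies*

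$$\|F(\bar x_k)\|\le\sqrt{k+1}\,\|F_0\|\min_{\deg P\le k,\ P(0)=1}\ \max_{\zeta\in\mathcal S_\eta}|P(\zeta)|. \tag{5.2}$$

*In particular, for $\eta=\mu/2$,*

$$\|F(\bar x_k)\|\le2\sqrt{k+1}\Big(\frac{3\kappa-1}{3\kappa+1}\Big)^{\lfloor k/2\rfloor}\|F_0\|. \tag{5.3}$$

Proof. The algorithm is invariant under translations and under a common scaling of $F$ and $\mu$. So we take $x^*=0$ and $L=1$. All constants below are absolute.

Put $\varepsilon_k=32H\|F(\bar x_k)\|/\mu^2$ and $\varepsilon_{-2}=\varepsilon_{-1}=\varepsilon_0$. This sequence is nonincreasing, and $\varepsilon_0\le64c\eta^7\le1$.

*(i) Accuracy of (5.1).* On the ball $\|x\|\le\mu/H$ we have $\|F(x)\|\ge\mu\|x\|/2$. So if $\bar x_k$ lies in this ball, then $\|\bar x_k\|\le\Delta_k/2$. All points used in (5.1) then have norm at most $\frac32\Delta_k\le\mu/H$. By induction this holds for every $k$.

In the first case of (5.1), $\|\hat F_k(u,z)-Az\|\le H\Delta_k\|z\|$. In the second case $\|z\|\ge\|e\|/2$, and the error is at most $(\frac18+\frac32)H\Delta_k\|e\|$. In both cases,

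$$\|\hat F_k(u,z)-Az\|\le4H\Delta_k\|z\|\le\tfrac12\varepsilon_k\|Az\|. \tag{5.4}$$

In particular, $\|q_j-Az_j\|\le\varepsilon_{j-1}$ for all $j$.

If $p_k\neq0$ comes from the first case, then $\|F(z_{k+1}/u_{k+1})\|=1/|u_{k+1}|$. If it comes from the second case, then

$$b_k\ge\mu\|\tilde z\|/2\ge\mu\|e\|/4>\|F(\bar x_k)\|\,|\tilde u|.$$

It follows that $\|F(\bar x_k)\|=1/\max_{j\le k}|u_j|$.

Define polynomials in $\zeta$ by $\pi_{-1}=0$, $\pi_0=1$ and

$$\omega_k=(\zeta-a_k)\pi_k-b_{k-1}\pi_{k-1},\qquad\pi_{k+1}=\omega_k/b_k,\qquad S_k=\sum_{j=0}^k\pi_j^2.$$

Then $u_k=\pi_k(0)/\|F_0\|$, and so

$$\|F(\bar x_k)\|^2\le(k+1)\|F_0\|^2/S_k(0). \tag{5.5}$$

*(ii) Growth away from the spectrum.* Let $\mathcal Z=[-17,17]\setminus\mathcal S_\eta$, which contains $0$ and $3$. For $\zeta\in\mathcal Z$ we have $\|B\|\le1/\eta$. Put $R_k=R(q_k,p_k)$ and $G_k=G(q_k,p_k,\pi_k,\omega_k)$, with $R_{-1}=1$ and $G_{-1}=0$. If $b_k\le5$, the definition of $G$ gives

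$$|G_k|\le C_0\eta^{-3}(b_k^2\pi_k^2+\omega_k^2).$$

We prove by induction that

$$b_k\le5,\qquad S_k\le8C_0\eta^{-3}(b_k^2\pi_k^2+\omega_k^2)\quad\text{on }\mathcal Z. \tag{5.6}$$

Suppose that (5.6) holds for all indices $j<k$. Since $\omega_j=b_j\pi_{j+1}$, it gives $S_{j+1}-S_{j-1}\ge c_1\eta^3S_j$ for $1\le j<k$, where $c_1=1/(200C_0)$. Hence

$$S_j\ge(1+c_1\eta^3)^{\lfloor j/2\rfloor}\quad\text{on }\mathcal Z,\qquad j\le k. \tag{5.7}$$

By (5.5) and (5.7),

$$\sum_{j=0}^k\varepsilon_{j-2}=O(\varepsilon_0\eta^{-9/2})=O(c\eta^2). \tag{5.8}$$

Let $j\le k$ and $p_j'=b_{j-1}q_{j-1}$. Then $|a_j|\le7$, and Step 2 and (5.4) give

$$p_j+p_j'=(A-a_j)q_j+O(\varepsilon_{j-1}),\qquad q_j^Tp_j=O(\varepsilon_{j-1}).$$

Also $q_j^Tp_j'=q_{j-1}^Tp_{j-1}=O(\varepsilon_{j-2})$ for $j\ge1$, and $p_0'=0$. Changing $p_j$ and $p_j'$ by $O(\varepsilon_{j-2})$, we can therefore satisfy the hypotheses of Lemma 5.1(i) exactly, with $\omega'=b_{j-1}\pi_{j-1}$. Such a change alters $R$ by $O(\varepsilon_{j-2}\eta^{-2})$ and $G$ by $O(\varepsilon_{j-2}\eta^{-3})(\pi_j^2+\pi_{j-1}^2)$. Both parts of the lemma now yield

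$$R_j-R_{j-1}=O(\varepsilon_{j-2}\eta^{-2}),\qquad G_j-G_{j-1}\ge\tfrac12R_j\pi_j^2-O(\varepsilon_0\eta^{-3})(\pi_j^2+\pi_{j-1}^2).$$

If $c$ is small, (5.8) shows that $R_j\ge\frac12$ for $j\le k$. Summation then gives $G_k\ge S_k/8$.

At $\zeta=3$ the eigenvalues of $B$ lie in $[\frac14,\frac12]$. For the pair $(q_k,p_k)$ this gives

$$4UZ\ge b_k^2/4,\qquad |W|\le1+b_k/4+O(\varepsilon_0).$$

Since $R_k>0$, we obtain $b_k\le5$. Together with $G_k\ge S_k/8$, this proves (5.6).

*(iii) The polynomial bound.* Suppose first that the algorithm does not stop. The $\pi_j$ are orthonormal with respect to the spectral probability measure $\lambda$ of the Jacobi matrix with entries $a_j,b_j$ (see [18, Chapter 2]). Since $|a_j|\le7$ and $b_j\le5$, this measure is supported in $[-17,17]$.

The series $\sum_j\pi_j^2/(j+1)^2$ is $\lambda$-integrable. By (5.7) it diverges at every point of $\mathcal Z$. Hence $\lambda$ is carried by $\mathcal S_\eta$.

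Suppose instead that $b_K=0$. Then $\pi_0,\dots,\pi_K$ are orthonormal with respect to a probability measure $\lambda$ on the zeros of $\omega_K$. These zeros lie in $[-17,17]$, and by (5.6) they lie in $\mathcal S_\eta$. In particular, $\tilde u=\omega_K(0)/\|F_0\|\ne0$. By (5.4), $\tilde z=0$. So the algorithm returns $x^*$.

In either case, let $P$ have degree at most $k$ and $P(0)=1$. Expanding $P$ in $\pi_0,\dots,\pi_k$ and applying the Cauchy-Schwarz inequality, we get

$$1\le S_k(0)\int P^2\,d\lambda\le S_k(0)\max_{\mathcal S_\eta}P^2.$$

With (5.5), this proves (5.2). For $\eta=\mu/2$ we have $\mathcal S_\eta\subset\{\mu/2\le|\zeta|\le3L/2\}$. Taking for $P$ the scaled Chebyshev polynomial of degree $\lfloor k/2\rfloor$ in $\zeta^2$ gives (5.3). □

**Remark 5.1** Apart from the factor $\sqrt{k+1}$ and the widening of the spectrum, (5.2) is the standard bound for MINRES [15] applied to $A$. Describing a perturbed recurrence by a widened spectrum is an idea of Greenbaum [8]; see also [3]. Those results concern finitely many steps, with a widening that grows with their number. Here a single $\eta$ serves the whole nonlinear iteration. We do not claim an advantage over inexact Newton methods, which can converge superlinearly by using nested iterations.

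## 6 Conclusions

We have shown that the local convergence of the HS method does not require descent. A conserved quantity takes the place of the merit function, and an invariant measure makes near-breakdowns rare. In three or more variables, a nonsingular solution of a smooth symmetric system with indefinite Jacobian therefore attracts the unmodified method from most nearby initial pairs. A breakdown-free variant attains a MINRES type bound from every sufficiently close point. Whether Algorithm 2.1 with exactly $d_0=-F_0$ converges from most nearby points remains open.
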